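# Limits on Weakening the Hypothesis of Scarf's Complementarity Theorem

Claude

*Autonomous unpublished manuscript*

In [1], Scarf studied the following extension of Lemke's problem [2]. Let $a_1(x),\dots,a_n(x)$ be functions of $x=(x_1,\dots,x_n)$, each the maximum of finitely many homogeneous linear functions, called its *rows*. We refer to $a=(a_1,\dots,a_n)$ as a *system*. Given a vector $b$, the problem $(a,b)$ asks for $x$ such that

$$x_k\ge 0,\qquad a_k(x)\ge b_k,\qquad x_k\,(a_k(x)-b_k)=0\qquad(k=1,\dots,n).$$

Scarf gave a pivoting algorithm and proved that it finds a solution for every $b$, provided that

$$\sum_k x_ka_k(x)>0\quad\text{for every nonzero }x\ge0. \tag{S}$$

He also pointed out that solutions may exist, and the algorithm may find them, when (S) fails. We ask how far the hypothesis can be weakened.

One weakening is familiar from the work of Eaves [3] and Karamardian [4]. It is enough that the system be *strictly semimonotone*:

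$$\max_k\, x_ka_k(x)>0\quad\text{for every nonzero }x\ge0. \tag{K}$$

Both conditions survive the addition of rows. Both also pass to every *subsystem*, obtained by keeping a nonempty set of variables, setting the others to zero and discarding their functions.

For linear systems, Cottle [5] showed that nothing better than (K) passes to subsystems: *a linear system and all its subsystems have solutions for every $b$ if and only if (K) holds.* One condition therefore settles both existence and the success of the algorithm.

We shall show that (K) is the weakest hypothesis for Scarf's problem that survives the addition of rows. For subsystems the answer is quite different. A single maximum makes the weakest hypothesis for existence $\Pi_2^p$-complete to test, and the weakest hypothesis for the success of the algorithm PSPACE-complete.

To state these results we fix the conventions of the algorithm. It adds an artificial variable $z\ge0$ to every row, imposes a bound $\sum x_k\le M$, and removes degeneracy by perturbing the constants. We use a lexicographic perturbation: if the $i$th row of the system belongs to $a_k$, its constant is $b_k+\epsilon^k+\epsilon^{n+i}$. Here $\epsilon>0$ is sufficiently small, and then $M$ is sufficiently large. Let $e$ be the vector of ones. We need two properties of the algorithm, neither of which depends on (S).

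1. It follows a polygonal path of pairs $(x,z)$, beginning at $x=0$. At each point $x$ solves $(a,\tilde b-ze)$, where $\tilde b_k$ lies between the smallest and largest constants of the rows of $a_k$. If $a_k$ has one row, $\tilde b_k$ is fixed along the path.

2. It either *succeeds*, by reaching $z=0$ or by finding at once that $x=0$ is a solution, or it *fails*, by reaching $\sum x_k=M$ with $z>0$. Success gives a solution of $(a,b)$ as $\epsilon\to0$. In case of failure the last edge extends, as $M\to\infty$, to a half-line with direction $(\bar x,\bar z)$, where $\bar x\neq0$ and $\bar z\ge0$. By homogeneity, $\bar x$ solves $(a,-\bar ze)$.

DEFINITION: A system is *solvable* if $(a,b)$ has a solution for every $b$. It is *completely solvable* if it and all its subsystems are solvable. The algorithm *succeeds on the system* if it succeeds for every $b$.

DEFINITION: A system is *marginal* if at most one of its functions has more than one row, and every proper subsystem satisfies (S).

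**Theorem 1.** *The following are equivalent.*

*(i) The system $a$ satisfies (K).*

*(ii) The algorithm succeeds on every system obtained from $a$ by adding rows.*

*(iii) Every system obtained from $a$ by adding rows is solvable.*

**Theorem 2.** *It is $\Pi_2^p$-complete to decide whether a system with rational coefficients is completely solvable. The problem remains $\Pi_2^p$-hard for marginal systems.*

**Theorem 3.** *It is PSPACE-complete to decide whether the algorithm, with the conventions above, succeeds on a given rational system and all its subsystems. The problem remains PSPACE-hard for systems that are both marginal and completely solvable.*

A marginal system violates (K) precisely when $a(x)\le0$ has a nonzero solution $x\ge0$. By Cottle's theorem and Theorem 1, both questions are therefore answered for *linear* marginal systems by one linear program. All of the difficulty in Theorems 2 and 3 comes from the one maximum.

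Violations of (S) and (K) have short witnesses that are easy to check. No condition of that kind describes complete solvability unless $\Pi_2^p=\mathrm{coNP}$. No condition in the polynomial hierarchy describes the success of the algorithm unless that hierarchy equals PSPACE.

The earlier result closest to Theorem 3 is that of Goldberg, Papadimitriou and Savani [6], who proved that finding the equilibria reached by the Lemke–Howson method is PSPACE-complete. That result concerns where a path ends for given data. Here the path must be controlled for every $b$, including vectors that corrupt the computation being simulated.

Theorems 2 and 3 concern the problem as Scarf posed it, with one constant $b_k$ for each function. His proof also permits unrelated constants for the rows of a function, and we make no hardness claim for that variant. Theorem 3 refers to his artificial column $e$.

Theorem 1 can be proved at once. If the algorithm fails, then $\bar x_ka_k(\bar x)=-\bar z\bar x_k\le0$ for all $k$, contrary to (K). Adding rows preserves (K), so (i) implies (ii), which implies (iii).

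Suppose now that (K) fails at $x^*$, and let $I$ be the support of $x^*$. For $k\notin I$, add the zero row to $a_k$ and put $b_k=-1$. This forces $x_k=0$. For $k\in I$, put $b_k=1$ and add the rows

$$\Lambda\,(x_k/x_k^*-x_j/x_j^*),\qquad j\in I .$$

A solution $x$ must be nonzero. Let $\mu$ and $\nu$ be the least and greatest of the ratios $x_j/x_j^*$. The variable attaining $\nu$ is positive, so $\Lambda(\nu-\mu)\le1$. At an index $j$ attaining $\mu$, the new rows are nonpositive, and the old function satisfies

$$a_j(x)\le\mu\,a_j(x^*)+a_j(x-\mu x^*)\le C(\nu-\mu)\le C/\Lambda ,$$

where $C$ bounds the old functions on $0\le x\le x^*$. For $\Lambda>C$ the $j$th inequality is violated. This proves Theorem 1.

For the upper bounds in Theorems 2 and 3 we use two standard facts [7, Chapter 10]. If a polyhedron is defined by inequalities each of polynomial size, so are its projections. A consistent system of such inequalities, weak or strict, has a rational solution of polynomial size, however many inequalities it contains.

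Choose for each $k$ a maximizing row and one of the equations $x_k=0$, $a_k(x)=b_k$. The vectors $b$ having a solution of this pattern form a projected polyhedral cone. If some $b$ lies outside all these cones, select one violated inequality from each. It follows that some $b$ of polynomial size lies outside them too. Since the existence of a solution for a given $b$ is in NP, complete solvability is in $\Pi_2^p$.

Similarly, each decision of the algorithm is determined by the sign of a linear form in $b$ whose coefficients have polynomial size. If the algorithm ever fails, it fails for a vector of polynomial size. All subsystems and all such vectors can be tried in polynomial space.

It remains to construct the hard systems. In both constructions the variable belonging to the nonlinear function is called $t$, the other variables form the vector $x$, and $n$ is the total number of variables. We write $\|\cdot\|$ for the maximum norm. On the nonnegative orthant the linear functions will satisfy

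$$\sum_{k\ne t}x_ka_k\ \ge\ \tfrac14\sum x_k^2-25t\sum x_k\ \ge\ \tfrac18\sum x_k^2-1250\,n\,t^2 . \tag{1}$$

Such a system is marginal as soon as

$$a_t\ge1300\,n\,t\quad\text{whenever }t>0\text{ and some }x_k=0. \tag{2}$$

## 1. The Details of the Construction for Theorem 2.

Let $\phi(\alpha,\beta)$ be a conjunction of clauses with three literals each. It is $\Pi_2^p$-complete to decide whether for every $\alpha$ some $\beta$ satisfies $\phi$ [8].

Introduce a new variable $\beta_0$, add it to every clause, and adjoin the clauses $\neg\beta_0\vee\beta_j$. Call the result $\psi$. Describe an assignment to the $\beta$'s, including $\beta_0$, by the set $J$ of its false variables. The empty set always satisfies $\psi$. For given $\alpha$, some *nonempty* $J$ satisfies $\psi$ if and only if $\phi(\alpha,\cdot)$ is satisfiable, and every such $J$ gives an assignment satisfying $\phi$.

Besides $t$, the system has a variable $g$, a variable $f_i$ for each $\alpha_i$, and a *block* $(u_j,p_j,q_j)$ for each $\beta_j$. The linear functions are

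$$a_g=g-t,\qquad a_{f_i}=f_i-t,$$

$$a_{u_j}=u_j+2q_j-5t,\qquad a_{p_j}=p_j-u_j+2t,\qquad a_{q_j}=q_j+u_j-p_j-3t .$$

Together they have the form $N(x-tx^*)$, where $\det N=1$ and $x^*$ equals 3 in the coordinates $u_j$ and 1 elsewhere. They satisfy (1), since

$$u^2+p^2+q^2+3uq-pu-pq\ge\tfrac14(u^2+p^2+q^2)\qquad(u,p,q\ge0).$$

Assign a linear form to each literal as follows:

$$\alpha_i:\ f_i-g,\qquad\neg\alpha_i:\ 2g-t-f_i,\qquad\beta_j:\ p_j,\qquad\neg\beta_j:\ g-p_j .$$

Let $F(x,t)$ be the maximum of these rows:

(A) $3(g-2t)$.

(B) $t-2p_j$, for every $j$.

(C) $10(g-t)-t-20\Sigma$, for every clause of $\psi$, where $\Sigma$ is the sum of the forms of its literals.

(D) $10^6$ times each of the following forms:

- $t-2x_k$, for every variable $x_k$ other than the $p_j$;
- $\pm(x_k-g)-3t$, for every variable $x_k$ in a block;
- $g-f_i-3t$ and $f_i-2g-3t$, for every $i$.

Put $a_t=1300nF$. If some $x_k=0$, then $F\ge t$ by (B) or (D). Hence (2) holds and the system is marginal. Every row is negative at $(x^*,1)$, so

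$$F(x^*,1)<0 . \tag{3}$$

We describe a right-hand side by a pair $(c,\theta)$. The constants of the linear functions are the components of $Nc$, and $b_t=1300n\theta$.

**Lemma 1.** *Given $\alpha$ with entries 0 and 1, let $c_{f_i}=1+\alpha_i$, let the other components of $c$ be 1, and let $\theta=4$. In any solution, the set $J=\{j:p_j=0\}$ is nonempty and, together with $\alpha$, satisfies $\psi$.*

A solution has $g=t+1$ and $f_i=t+1+\alpha_i$. The constants in each block are $(3,0,1)$. There are two possibilities for a block.

If $p>0$, then $u=p+2t>0$. The condition for $q$ gives $q=t+1$, and the condition for $u$ gives $u=3t+1$. Thus $p=t+1$.

If $p=0$, then $u\le2t$, and the condition for $q$ gives $q=3t+1-u$. The inequality $a_u\ge3$ now reads $t-u\ge1$, so $t\ge1$.

If $J$ were empty we would have $x=c+tx^*$. Subadditivity and (3) would give $F(x,t)\le F(c,0)=3<\theta$, which is not allowed. So $J$ is nonempty. Then $t>0$, hence $F=4$, and (B) gives $t\le4$. The form of every false literal is zero. An unsatisfied clause would therefore give a row (C) with value $10-t\ge6$. This proves Lemma 1.

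**Lemma 2.** *If for every $\alpha$ some nonempty $J$ satisfies $\psi$, then the system is solvable.*

Suppose there is no solution for $(c,\theta)$. For a set $J$, obtain $x^J(t)$ from $c+tx^*$ by replacing the block $(u_j,p_j,q_j)$ with

$$(u_j-2p_j,\ 0,\ q_j+p_j)$$

for each $j\in J$. This replacement raises $a_{p_j}$ by $c_{p_j}+t$ and leaves the other linear functions unchanged.

Call $t\ge0$ *admissible* for $J$ if $x^J(t)\ge0$ and $c_{p_j}+t\ge0$ for all $j$. The admissible values form a closed half-line. On it, every condition of the problem holds except possibly the one for $a_t$. Thus $F$ never equals $\theta$ there. As $t\to\infty$, $F$ tends to $-\infty$ if $J$ is empty, by (3), and to $+\infty$ otherwise, by (B). Consequently

$$F(x^\emptyset(t),t)<\theta<F(x^J(t'),t') \tag{4}$$

for every nonempty $J$ and all admissible $t$ and $t'$. This is impossible if $c=0$, as we see by taking $t=t'=0$. We may therefore scale the right-hand side so that $\|c\|=1$.

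The value $t'=6$ is admissible for every $J$. At this value $g$ and the $f_i$ lie in $[5,7]$, the $u_j$ and $q_j$ in $[3,19]$, and the $p_j$ in $[0,7]$. The rows (D) are nonpositive, and the form of each literal is at least $-3$. A clause has at most four literals, so (4) gives $\theta<250$.

Let $t_0$ be the least value admissible for the empty set. By (4), each form listed in (D) is less than $\delta=1/4000$ at $(x^\emptyset(t_0),t_0)$. No $p_j$ vanishes at this point, for otherwise $t_0$ would be admissible for $\{j\}$ with $x^{\{j\}}(t_0)=x^\emptyset(t_0)$, contrary to (4). Hence either $t_0=0$ or a variable other than the $p_j$ vanishes. In both cases $t_0\le\delta$. The remaining forms in (D) now give

$$|c_k-c_g|\le6\delta\ \text{ for block variables},\qquad c_g-6\delta\le c_{f_i}\le2c_g+6\delta .$$

Every component of $c$ is at least $-3\delta$, so some component equals 1. It follows that $c_g\ge1/3$.

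Scale again so that $c_g=1$. The block components of $c$ are now within $.01$ of 1, each $c_{f_i}$ lies in $[.99,\,2.01]$, and $t_0\le.01$. Row (A) and (4) give $\theta>2.9$.

Let $\alpha_i$ be true when $c_{f_i}\ge3/2$. Choose a nonempty $J$ satisfying $\psi$ for this $\alpha$, and take $t'=2.5$. Then $g=3.5$, and each $f_i$ lies in $[3.49,\,4.51]$. To within $.03$, the blocks are $(1.5,\,0,\,7)$ for $j\in J$ and $(8.5,\,3.5,\,3.5)$ for $j\notin J$.

Thus $t'$ is admissible, the rows (A) and (D) are negative, and the rows (B) are at most $2.5$. The form of every literal is at least $-.01$, and that of every true literal is at least $.5$. So the rows (C) are negative as well. We obtain $F\le2.5<\theta$, contrary to (4). This proves Lemma 2.

A marginal system is completely solvable if and only if it is solvable. The two lemmas therefore establish Theorem 2.

They also bear on the difficulty of finding a solution known to exist. Take any total NP search problem. Express its verifier, for inputs of a given length, by a formula $\phi(\alpha,\beta)$ in which $\alpha$ is the input and $\beta$ contains the answer. Lemma 2 makes the resulting system completely solvable, and Lemma 1 recovers an answer from any solution. Thus *every total NP search problem reduces to solving $(a,b)$ for completely solvable marginal systems.*

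## 2. The Details of the Encoding of a Hex Position.

A *Hex position* assigns a color $+1$ or $-1$ to each cell $(i,j)$, $0\le i,j\le m$, where $m\ge2$. Cells are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. *Plus wins* if a chain of cells of color $+1$ joins $j=0$ to $j=m$. *Minus wins* if a chain of color $-1$ joins $i=0$ to $i=m$.

Exactly one player wins [9]. Adler, Daskalakis and Demaine [10] proved that determining the winner is PSPACE-complete when the board is exponentially large and its colors are given by a Boolean circuit.

We shall turn the winning chain into a barrier that the path of the algorithm cannot cross. For this purpose we need a function on the plane computed by a sequence of *gates*

$$Y_j=\ell_j(s,v,Y_1,\dots,Y_{j-1})^+,\qquad j=1,\dots,G,$$

where $\ell_j$ is affine and $w^+=\max(w,0)$. Let $P$ be the point $(s,v)=(2,0)$.

**Lemma 3.** *From a Hex position given by a circuit, one can compute in polynomial time rational gates and a rational $L\ge1$ such that, with $H(s,v)=s-3+LY_G(s,v)$, the following hold.*

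1. *The absolute values of all coefficients of all the $\ell_j$, constants included, sum to at most $1/10$. In particular, $0\le Y_j\le1$ when $|s|,|v|\le10$.*
2. *$H(P)=0$, and $Y_j(P)>0$ for every $j$.*
3. *If Plus wins, there is an open set $\Omega$ with $(1,3)\times(-1,1)\subset\Omega\subset[-3,3]^2$ on whose boundary $H\ge1/2$.*
4. *If Minus wins, there is a polygonal curve in the region $s\ge-10$, $|v|\le1$, which starts on the line $s=-10$, reaches $P$, and continues to the right along $v=0$. On this curve $H<0$ before $P$ and $H>0$ after $P$.*

We first remove diagonal steps. In the grid $\{0,\dots,2m\}^2$, give the color of the cell $(i,j)$ to those of the points

$$(2i,2j-1),\quad(2i,2j),\quad(2i+1,2j),\quad(2i+1,2j+1)$$

that belong to the grid. Every point receives one color. A winning chain becomes a path of that color joining the corresponding sides by horizontal and vertical steps.

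Place this grid on $[-1,1]^2$, with spacing $1/m$, and extend it to $[-10,10]^2$. Give the new points the color $-1$ if $|v|\le1$, and $+1$ otherwise.

Next we use the averaging device of [11]. If $0\le Z<2^{d+1}$ and the fractional part of $Z$ lies in $[.1,.9]$, the binary digit of weight $2^d$ is $w^+-(w-1)^+$, where $w=10(Z-2^d)$. Subtraction and repetition give the remaining digits of the integer part. Boolean operations are given by $1-w$ and $(w+w'-1)^+$. Polynomially many gates therefore compute a function $h_0$, truncated to $[-1,1]$, which equals the color of the nearest grid point whenever $ms$ and $mv$ are at least $.1$ from the half-integers. Put

$$h(s,v)=\sum_{i=-1}^{1}h_0\Big(s+\frac{i}{4m},\ v+\frac{i}{4m}\Big).$$

On a grid edge whose ends have the same color, at least two terms equal that color. So $h\ge1$ on such edges of color $+1$, and $h\le-1$ on those of color $-1$.

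Now treat the gates in order. If $\ell_j$ is zero at $P$, add a small positive constant to it. If it is negative at $P$, use the identity $\ell_j^+=\ell_j+(-\ell_j)^+$ to replace the gate by $(-\ell_j)^+$. Every gate is then positive at $P$. The sensitivity of the output to the added constants is at most exponential in the size of the description. Constants of polynomial bit length thus suffice to change $h$ by at most $1/2$ everywhere.

Define $H=\max(h,s-2)$, and append the two gates $(s-2-h)^+$ and $(H-s+3)^+$. Both are positive at $P$, since $h(P)\le-1/2$, and the second always equals $H-s+3$. Finally, multiply the $j$th gate by $\sigma^j$, adjusting the later coefficients accordingly. A sufficiently small $\sigma$ of polynomial bit length gives properties 1 and 2, with $L=\sigma^{-G}$.

If Plus wins, take a simple winning path, extend its ends vertically to $v=\pm2$ and then horizontally to $s=3$, and close it along $s=3$. The interior of this polygon is $\Omega$.

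If Minus wins, extend a winning path leftward to $s=-10$. From its right end take one more step to the right, move vertically to $v=0$, and continue rightward. This proves Lemma 3.

## 3. The Details of the Construction for Theorem 3.

Take the gates of Lemma 3. As is customary, each gate will be represented by a complementarity condition; see, for example, [12].

The variables are $t,x_s,x_v,x_1,\dots,x_G$. For $t>0$ put

$$s=x_s/t-10,\qquad v=x_v/t-10,\qquad y_j=x_j/t,\qquad\xi=(s,v,y),$$

and let $\xi^*=(2,0,Y(P))$. Define the affine functions

$$r_v=0,\qquad r_s=s-3+Ly_G,\qquad r_j=y_j-\ell_j(\xi).$$

They vanish at $\xi^*$ and satisfy $|r_k|\le B\|\xi-\xi^*\|$, where $B=L+1$. Set

$$\Gamma=\frac{1400\,n}{\min_jY_j(P)},\qquad\Lambda=400B^2\Gamma,$$

$$r_t=\max\Big\{\Gamma\|\xi-\xi^*\|-1,\quad\Lambda(\|\xi\|-5),\quad\max_{k\ne t}(-\Lambda r_k)\Big\}. \tag{5}$$

The system is

$$a_k=t\,(r_k+v-2)\qquad\text{for every }k,\text{ including }k=t .$$

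Multiplication by $t$ turns an affine function of $\xi$ into a homogeneous linear function of $(x,t)$, which is then defined at $t=0$ as well. So $a_t$ has $O(n)$ rows, the other functions are linear, and all coefficients have polynomial size.

The first term of (5) confines failure to directions near $\xi^*$. The other two will ensure that a right-hand side leading to failure cannot disturb the gates appreciably.

Let $\lambda_j$ be the sum of the absolute coefficients of $\ell_j$. On the orthant,

$$a_v=x_v-12t,\qquad a_s\ge x_s-25t,\qquad a_j\ge x_j-\lambda_j\|x\|-13t .$$

Since $\sum\lambda_j\le1/10$, inequality (1) follows. If $t>0$ and some $x_k=0$, then $\|\xi-\xi^*\|\ge\min_jY_j(P)$, so $a_t\ge(1400n-13)t$. Hence (2) holds and the system is marginal.

The system is also solvable, whoever wins. To see this, apply the algorithm with $a_t/2$ in place of $a_t$. A direction of failure would make every product of a variable and its function nonpositive. By marginality all its variables would be positive. Then $a_t/2=a_v$, that is, $r_t=v-2$. This is impossible, because $r_t\ge|v|-1$. The rescaled system is therefore solvable, and so is the original one.

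We now run the algorithm on the original system. Along its path write $c_k=\tilde b_k-\tilde b_v$. Only $c_t$ varies. At any point where $t>0$ and $x_v>0$, subtracting the equation for $a_v$ gives

$$t\,r_k\ge c_k,\quad\text{with equality if the }k\text{th variable is positive.} \tag{6}$$

In particular, $t\,r_t=c_t$ at these points.

**Lemma 4.** *If Plus wins, the algorithm succeeds for every $b$.*

For each $k\neq t$, the quantity $c_t+\Lambda c_k$ is a fixed polynomial in $\epsilon$ of degree at most $n$, plus a term that is $O(\epsilon^{n+1})$ uniformly along the path. The polynomial is nonzero, since the power of $\epsilon$ assigned to $b_t$ has coefficient 1. For small $\epsilon$, each of these quantities thus keeps a fixed nonzero sign, and its values differ by a factor of at most 2. The case $k=v$ says this of $c_t$ itself.

Suppose the algorithm fails, and let

$$U=\{\xi:(s,v)\in\Omega,\ \|y\|<2\}.$$

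By marginality, all variables are positive in the direction of the last half-line. All the $a_k$ are then equal in that direction, so $r_t=0$ and $\|\xi-\xi^*\|\le1/\Gamma$. Far enough along the half-line, therefore, all variables are positive and $\xi\in U$. At such a point (5) and (6) give $c_t\ge-\Lambda c_k$. Hence, along the whole path,

$$c_t+\Lambda c_k>0\quad(k\ne t),\qquad\text{and in particular }c_t>0. \tag{7}$$

Wherever (6) applies, we now have $-\Lambda t\,r_k\le-\Lambda c_k<t\,r_t$. Thus the third term in (5) does not attain the maximum there.

Follow the path backward from the distant point. While $\|\xi\|\le6$, the variable $x_v$ is positive and $t=c_t/r_t$ is bounded away from zero. Since the path begins with $t=0$, we must reach a point where $\|\xi\|=6$. There $r_t\ge\Lambda$, and $r_k\le8B$ for $k\ne t$. By (6), $c_k\le8Bc_t/\Lambda$ at that point. Together with (7), this gives

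$$|c_k|\le16Bc_t/\Lambda\qquad(k\ne t)$$

along the whole path.

Between the two points just considered, $\xi$ meets the boundary of $U$. At such a meeting $\|\xi\|\le3$ and $\|\xi-\xi^*\|\le5$, so $c_t/t=r_t\le5\Gamma$. Consequently

$$|c_k|/t\le80B\Gamma/\Lambda=\frac1{5B}\qquad(k\ne t).$$

For the gates, (6) says that $y_j=(\ell_j(\xi)+c_j/t)^+$. By property 1 of Lemma 3,

$$\|y-Y(s,v)\|\le\tfrac1{10}\|y-Y(s,v)\|+\frac1{5B},$$

so $\|y-Y(s,v)\|\le2/(5B)$. In particular $\|y\|<2$, and $(s,v)$ must lie on the boundary of $\Omega$. But $x_s>0$, so $r_s=c_s/t$, and

$$\frac12\le H(s,v)\le r_s+\frac{2L}{5B}\le\frac{2L+1}{5B}<\frac25 .$$

This contradiction proves Lemma 4.

**Lemma 5.** *If Minus wins, the algorithm fails for the vector with $b_t=1$ and all other components zero, under every sufficiently small nondegenerate perturbation.*

Suppose it succeeds for a sequence of perturbations of size $\rho\to0$. At every point of the corresponding paths,

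$$\sum_{k\ne t}x_ka_k\le\rho\sum x_k,\qquad a_t+z\ge1-\rho .$$

By (1), the first inequality gives $\|x\|=O(t+\rho)$. The second then shows that, wherever $z\le3t$, the variable $t$ exceeds a positive constant independent of $\rho$. At these points $\xi$ is uniformly bounded.

Each path begins with $z>3t$ and ends with $z=0$. Consider the part after the last point at which $z=3t$, and put $w=2-z/t$. The point $(s,w)$ moves continuously in the half-plane $s\ge-10$, from the level $w=-1$ to the level $w=2$. It must meet the curve in property 4 of Lemma 3. Choose a meeting point for each perturbation, and pass to a subsequence along which $(\xi,w)$ converges.

In the limit, for each $k\ne t$,

$$r_k+v-w\ge0,\quad\text{with equality if }\lim x_k/t>0 .$$

For $k=v$ this gives $v\ge w\ge-1$, and hence $v=w$. The conditions for the gates now give $y=Y(s,v)$. The condition for $s$ becomes $H(s,v)\ge0$, with equality if $s>-10$. The only such point on the curve is $P$. Therefore $\xi\to\xi^*$.

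For small $\rho$ in the subsequence, all variables are thus positive at the meeting point, and the first two terms in (5) are negative. By (6),

$$1-2\rho\le c_t=t\,r_t=\max_{k\ne t}(-\Lambda c_k)\le2\Lambda\rho .$$

This is false for small $\rho$, and Lemma 5 is proved.

The lexicographic rule is needed in Lemma 4 only when $b$ lies on one of the hyperplanes $b_t-b_v+\Lambda(b_k-b_v)=0$. For every other $b$, any sufficiently small nondegenerate perturbation will do. Lemma 5, for its part, gives failure on an open set of right-hand sides.

The system we have constructed is marginal and completely solvable. The algorithm succeeds on all its proper subsystems, and it succeeds on the system itself exactly when Plus wins. This completes the proof of Theorem 3.
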